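# Streaming Kernel PCA with $O(\log n)$ Random Features per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a one-pass algorithm for rank-$k$ kernel principal component analysis that redraws its random features as the stream advances and applies only a few of them to each sample. Assuming only bounded features, it returns an exact projection in the kernel's Hilbert space with excess risk $\tilde O(\min\{\sqrt{k/n},\,1/(ng)\})$, where $g\ge 0$ is any known lower bound on the eigengap. It makes $\tilde O(kn)$ feature evaluations in total. For fixed $k$, its sample size, running time and output size are all optimal up to logarithmic factors.

## 1 Introduction

Kernel principal component analysis (KPCA) looks for the $k$-dimensional subspace of a reproducing kernel Hilbert space (RKHS) that best represents the data [18]. Empirical risk minimization (ERM) on $n$ samples has excess risk $O(\sqrt{k/n})$ [20], and an eigengap permits rates of order $1/n$ [4, 17]. However, ERM evaluates the kernel $n^2$ times. Random features [16] lower this cost, and the question is how far it can be lowered without losing accuracy.

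Ullah, Mianjy, Marinov and Arora [26] draw $O(\sqrt n\log n)$ features once and run a linear PCA algorithm on them, such as Oja's (RF-Oja). Their main theorem yields excess risk $\tilde O(1/\sqrt n)$ when there is an eigengap and a certain fourth-moment operator has an exponentially decaying spectrum. The output is carried into the RKHS by a map that depends on the unknown distribution, and it is only approximately a projection.

Later work bounds the reconstruction error of random-feature KPCA [21] and Nyström KPCA [22, 23], with rates under eigenvalue decay. The doubly stochastic method of Xie, Liang and Song [27] draws new features at every step. It converges at rate $\tilde O(1/n)$ from a warm start, but it evaluates all past features on each new sample.

A related line of work computes eigenvectors of a given bounded matrix. For positive semidefinite matrices, $\tilde O(1/\epsilon)$ columns suffice for normalized error $\epsilon$ [3, 24]. See [12] for general matrices and [19] for methods that use the geometry of the Gaussian kernel. For linear PCA, gap-free streaming guarantees appear in [2, 8], and a regret bound corresponding to the rate $\tilde O(\sqrt{k/n})$ was recently obtained with linear memory [5]. These streaming algorithms need explicit coordinates for the data.

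For general bounded features, every guarantee we know of spends at least about $1/\epsilon$ evaluations per sample to reach error $\epsilon$. We remove this factor (Table 1).

| Method | Extra assumptions | Samples | Evaluations | Memory |
|---|---|---|---|---|
| ERM [20] | none | $\epsilon^{-2}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| Nyström [3, 22, 24] | none | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-2}$ |
| **Corollary 4.2** | none | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| RF-Oja [26] | gap, decay | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-1}$ |
| ERM [4, 17] | gap | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Doubly stochastic [27] | gap, warm start | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| **Corollary 4.2** | gap | $\epsilon^{-1}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |

*Table 1: Cost of reaching error $\epsilon$, omitting logarithms and the dependence on $k$ and the gap. The Nyström row combines $\tilde O(1/\epsilon)$ landmarks with the ERM sample size. The error in [27] is a squared angle or a pointwise squared error.*

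Our contributions are the following.

1. We prove an excess risk bound that needs neither an eigengap nor spectral decay. With a gap, it improves the rate of [26] from $\tilde O(1/\sqrt n)$ to $\tilde O(1/n)$. For a fixed problem, the number of features per sample drops from $O(\sqrt n\log n)$ to $O(\log n)$.
2. The output is an exact projection in the RKHS, onto the span of $k$ explicit kernel expansions.
3. We give matching lower bounds on the sample size and the expansion length. We also show that PCA on one fixed set of features needs $\tilde\Omega(n)$ features to reach these rates, so a sharper analysis of [26] could not give our result.

The algorithm combines the block stochastic power method [10, 14], fresh features [27] and entrywise sampling [1]. It is related to subspace iteration with repeated sparsification [7], and to the particle smoother of [15], in which each particle consults a few random predecessors. The analysis represents a subspace as a graph over an eigenspace, as in [2, 11]. It also uses a range-finder estimate from [9] and a risk decomposition from [17]. The new step is to show that the sparse iteration is stable with a number of predecessors that depends only logarithmically on the accuracy, and that it keeps the statistical rate with or without a gap.

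Section 2 states the problem, Section 3 fixes notation, and Section 4 presents the algorithm and results. Proofs are in the appendix.

## 2 Problem setup

Let $\rho$ be a distribution on $\mathcal X$, and let $K$ be a kernel with RKHS $\mathcal H$. The covariance operator $\mathrm C=\mathbb E_{x\sim\rho}[K(x,\cdot)\otimes K(x,\cdot)]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if necessary. Put $\mathrm{gap}=\lambda_k-\lambda_{k+1}$, which may be zero. As in [26], the *excess risk* of an orthogonal projection $\hat P$ on $\mathcal H$ of rank at most $k$ is

$$\mathcal E(\hat P)=\sum_{i\le k}\lambda_i-\langle \hat P,\mathrm C\rangle .$$

Enlarging a projection to rank exactly $k$ cannot increase $\mathcal E$.

The algorithm reads i.i.d. samples from $\rho$ in one pass. It accesses the kernel only by drawing random features and evaluating them at samples. Costs are counted in exact arithmetic.

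## 3 Mathematical Preliminaries and Notation

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, $M^\top$ for the adjoint, and $\sigma_i(M)$ for singular values. The letter $c$ denotes absolute constants that may change from line to line. The absolute constant $c_0$ is fixed and sufficiently large, and no $c$ depends on it.

**Random features.** We make one assumption, which is also made in [26].

**Assumption 3.1.** There are a probability space $(\Omega,\pi)$ and a measurable function $z$ with $|z|\le\tau$ such that $K(x,x')=\mathbb E_{\omega\sim\pi}[z(x,\omega)z(x',\omega)]$.

We rescale so that $\tau=1$, which divides the eigenvalues and the risk by $\tau^2$. Then $\sum_i\lambda_i\le1$, so $\lambda_i\le 1/i$. The integral operator on $L^2(\rho)$ is $\mathrm L=\mathbb E_\omega[z(\cdot,\omega)\otimes z(\cdot,\omega)]$.

**Common coordinates.** Take the singular value decomposition $z(x,\omega)=\sum_i\sigma_i\varphi_i(x)\psi_i(\omega)$ in $L^2(\rho\otimes\pi)$. Let $\Sigma=\operatorname{diag}(\sigma_i)$ act on the sequence space $\ell_2$, again padded with zeros, and set

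$$v(x)=(\sigma_i\varphi_i(x))_i,\qquad v(\omega)=(\sigma_i\psi_i(\omega))_i .$$

A *point* is either a sample or a feature, and we write $z(\omega,x)=z(x,\omega)$.

**Lemma 3.2.** Let $y,y_1,y_2$ be points of one type, outside a fixed null set. Let $y'$ be a random point of the other type. Then

$$\|v(y)\|\le1,\qquad \mathbb E[v(y')v(y')^\top]=\Sigma^2,$$

$$\mathbb E[z(y,y')v(y')]=\Sigma v(y),\qquad \mathbb E[z(y_1,y')z(y_2,y')]=\langle v(y_1),v(y_2)\rangle .$$

The map $K(x,\cdot)\mapsto v(x)$ extends to an isometry of closed spans that carries $\mathrm C$ to $\Sigma^2$. In particular, $\lambda_i=\sigma_i^2$.

## 4 Main Results

The algorithm alternates between layers of $m$ samples and layers of $m$ features. Each point carries $k$ coefficients, which it computes from $s$ random points of the preceding layer.

> **Algorithm 1: KPCA with refreshed random features**
>
> **Input:** rank $k$, layer size $m\ge k$, degree $s$, even number of rounds $T$.
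>
> 1. Read samples $y_{0,1},\dots,y_{0,m}$. Let $A_0=G$ be a standard Gaussian $m\times k$ matrix.
> 2. For $t=1,\dots,T$, do the following for $i=1,\dots,m$, and then discard layer $t-1$.
>    - Draw $y_{t,i}$ from $\pi$ if $t$ is odd. Read it from the stream if $t$ is even.
>    - Draw fresh independent uniform indices $j_1,\dots,j_s\in\{1,\dots,m\}$.
>    - Set $A_t(i,:)=\frac1s\sum_{l=1}^s z(y_{t-1,j_l},y_{t,i})\,A_{t-1}(j_l,:)$.
> 3. Return $f_a=m^{-1/2}\sum_iA_T(i,a)K(y_{T,i},\cdot)$ for $a=1,\dots,k$.

Let $\hat P$ be the orthogonal projection onto the span of $f_1,\dots,f_k$. Right-multiplying $A_t$ by an invertible matrix between rounds does not change $\hat P$, so the coefficients may be renormalized freely.

**Theorem 4.1 (Main Theorem).** Suppose Assumption 3.1 holds with $\tau=1$. Let $\delta\in(0,\frac12]$, $\ell\ge c_0\log(m/\delta)$ and $T\ge\ell$. Define

$$\nu=c_0\,\ell\left(\frac Tm+\frac1s\right).$$

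With probability at least $1-\delta$, the following hold.

(a) If $\lambda_k\ge3\nu$, then $\hat P$ has rank $k$ and
$$\mathcal E(\hat P)\le \frac{ck\ell^2}{m}+\frac{3k\lambda_k\ell}{T}.$$

(b) If $\lambda_k\ge3\nu$ and $\mathrm{gap}\ge\lambda_k\ell/T$, then $\mathcal E(\hat P)\le ck\ell^2/m$.

(c) If $\lambda_k<3\nu$, then $\mathcal E(\hat P)\le ck\ell^2/m+9k\nu$.

In (a) and (b), the degree $s$ does not appear in the error bound. It only has to exceed a multiple of $\ell/\lambda_k$. Individual coefficients are then noisy, and the columns of $A_T$ need not be accurate eigenvectors of a kernel matrix. Their errors are conditionally independent across points, however, and average out in $\mathcal H$. This is why query lower bounds for matrix eigenvectors [3, 12] do not apply.

The proof is symmetric in samples and features. For odd $T$ it gives the same bounds on $\sum_{i\le k}\lambda_i-\langle P,\mathrm L\rangle$, where $P$ projects onto the span of the functions $\sum_iA_T(i,a)z(\cdot,y_{T,i})$ in $L^2(\rho)$. This is the form of the objective analyzed in [26].

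A short pilot run suffices to choose the parameters.

**Corollary 4.2 (Minimax rates in nearly linear time).** Let $\epsilon,\delta\in(0,\frac12]$ and $0\le g\le\mathrm{gap}$. Put $\Delta=\max\{g,\epsilon/k\}$ and $\ell=\Theta(\log\frac{k}{\epsilon\delta})$. There is a one-pass algorithm with inputs $k,\epsilon,\delta,g$ that, with probability at least $1-\delta$, achieves $\mathcal E(\hat P)\le\epsilon$ using

(a) $O\big(\frac k\epsilon(1+\frac{\lambda_k}{\Delta})\ell^3\big)\le O\big(\frac{\ell^3}{\epsilon\Delta}\big)$ samples;

(b) $O\big(\frac{k\ell^4}{\epsilon\Delta}\big)$ evaluations of $z$, with $O(k)$ arithmetic operations per evaluation;

(c) storage for $O(k\ell^2/\epsilon)$ points, each with $k$ coefficients.

After the pilot, it makes $O(\ell/(\lambda_k+\Delta))$ evaluations per sample.

Choosing $\epsilon$ so that $n\asymp\ell^3/(\epsilon\Delta)$ gives

$$\mathcal E(\hat P)=\tilde O\Big(\min\Big\{\sqrt{\frac kn},\ \frac1{ng}\Big\}\Big)\quad\text{with }\tilde O(kn)\text{ evaluations}.$$

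The algorithm draws about as many features as samples over the whole run. The saving comes from using each feature only briefly.

**Proposition 4.3 (Lower bounds).** Let $\epsilon/k\le\Delta\le2^{-9}/k$. Each statement concerns instances that satisfy Assumption 3.1 with $\tau=1$ and have $\mathrm{gap}\ge\Delta$.

(a) Any algorithm that uses at most $2^{-18}/(\epsilon\Delta)$ samples has $\mathcal E\ge2\epsilon$ with probability at least $1/7$ on some instance.

(b) Let $\mathrm L_m$ be the empirical version of $\mathrm L$ built from $m\le2^{-18}/(\epsilon\Delta)$ features, and let $P_m$ be its top-$k$ eigenprojection. On some instance, $\sum_{i\le k}\lambda_i-\langle P_m,\mathrm L\rangle\ge2\epsilon$ with probability at least $1/7$.

(c) For every $m$ there is an instance on which $\mathcal E(\hat P)\ge k/(8(m+k))$ whenever the range of $\hat P$ lies in the span of $m$ functions $K(x,\cdot)$ with $x$ in the support of $\rho$.

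By (a) and (c), the worst-case sample size and the expansion length in Corollary 4.2 are optimal up to logarithms. The running time is at least the number of samples read, so for fixed $k$ it is optimal in the same sense. We do not show that the factor $k$ in the evaluation count, or the logarithms, are necessary. The quantity in (b) is the approximation error of [26], which their algorithms incur even with unlimited data.

The output basis is not orthonormal. Its Gram matrix $\Phi=(\langle f_a,f_b\rangle_{\mathcal H})_{a,b}$ can be computed exactly with $m^2$ kernel evaluations, or estimated at the cost of two more rounds.

**Proposition 4.4 (Normalization).** In the setting of Theorem 4.1(a), $2ms$ further evaluations give a symmetric matrix $\hat\Phi$ such that, with probability at least $1-2\delta$,
$$\|\Phi^{-1/2}\hat\Phi\,\Phi^{-1/2}-I\|\le c\sqrt{\ell/(m\lambda_k)}.$$

**Error decomposition.** Each round is linear: $A_t=S_tA_{t-1}$ for a sparse random $m\times m$ matrix $S_t$. Define

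$$V_t=m^{-1/2}[v(y_{t,1}),\dots,v(y_{t,m})],\qquad B=V_TS_T\cdots S_1 .$$

Then $\|V_t\|\le1$, and $B$ is independent of $G$. By Lemma 3.2, $\hat P$ corresponds to the projection $P$ onto the range of $BG$ in $\ell_2$. With $p_i=\|Pe_i\|^2$, we have $\mathcal E(\hat P)=\sum_{i\le k}\lambda_i-\sum_i\lambda_ip_i$. When $P$ has rank $k$, we have $\sum_ip_i=k$, and therefore

$$\mathcal E(\hat P)=\underbrace{\sum_{i\le k}(\lambda_i-\lambda_k)(1-p_i)}_{\text{large directions missed}}+\underbrace{\sum_{i>k}(\lambda_k-\lambda_i)p_i}_{\text{small directions included}} .\tag{1}$$

We control the two sums by placing the output, up to negligible errors, between two reference subspaces. These subspaces are used only in the analysis.

Call $r\ge1$ *admissible* if $\lambda_r\ge\nu$. For a given $r$, write $M^\parallel$ for the first $r$ rows of an operator $M$ into $\ell_2$, and $M^\perp$ for the other rows. Split $\Sigma=\operatorname{diag}(D,D_\perp)$ accordingly. Put $\bar\lambda_i=\max\{\lambda_i,\nu\}$. The next two lemmas use the hypotheses of Theorem 4.1.

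**Bounding the sampling error.** If the iteration starts at the top $r$ eigenfunctions, it stays near them and expands at the expected rate. No gap at $r$ is needed.

**Lemma 4.5 (Reference subspace).** Let $r$ be admissible. With probability at least $1-\delta/20$, there are $M\in\mathbb R^{m\times r}$ and an operator $H$ such that

$$BM=\begin{pmatrix}I_r\\ H\end{pmatrix},\qquad \|M\|^2\le48m\,\lambda_r^{-T},\tag{2}$$

$$\|H(D^2-\lambda_{r+1}I)^{1/2}\|\le\frac{45\ell}{\sqrt m},\qquad\|(\lambda_rI-D_\perp^2)^{1/2}H\|\le\frac{45\ell}{\sqrt m}.\tag{3}$$

**Bounding the iteration error.** Modulo the reference subspace, the iteration expands at most at the rate set by $\bar\lambda_{r+1}$.

**Lemma 4.6 (Remainder).** Let $r$ be admissible. With probability at least $1-\delta/10$, the conclusions of Lemma 4.5 hold and

$$\|B^\perp-HB^\parallel\|^2\le c\,m^3\delta^{-1}\,\bar\lambda_{r+1}^{\,T}.\tag{4}$$

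# Appendix

Appendix A collects structural facts, and Appendix B proves the main theorem. Appendix C treats parameter selection and normalization, and Appendix D proves the lower bounds. Appendix E contains the concentration inequality used throughout.

## A Preliminaries and Structural Results

*Proof of Lemma 3.2.* By Fubini's theorem, $z(x,\cdot)=\sum_iv_i(x)\psi_i$ in $L^2(\pi)$ for almost every $x$. Parseval's identity gives the first and fourth claims. The formula $\mathbb E_\omega[z(x,\omega)\psi_i(\omega)]=v_i(x)$ gives the third, and orthonormality of the $\psi_i$ gives the second. The argument with samples and features exchanged is identical.

The fourth claim says that $K(x,x')=\langle v(x),v(x')\rangle$, which gives the isometry. The second claim then identifies $\mathrm C$ with $\Sigma^2$. ∎

Let $\mathcal F_t$ be generated by the points and indices of layers $0,\dots,t$, with $\mathcal F_{-1}$ trivial. Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$.

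**Lemma A.1 (One round).** Let $t\ge1$, and let $W$ be an $\mathcal F_{t-1}$-measurable matrix with $m$ rows. Let $w_j^\top$ and $u_i^\top$ be the rows of $\sqrt m\,W$ and $\sqrt m\,S_tW$, and put $v_i=v(y_{t,i})$. Given $\mathcal F_{t-1}$, the pairs $(v_i,u_i)$ are i.i.d., and

$$V_tS_tW=\frac1m\sum_iv_iu_i^\top,\qquad \mathbb E_{t-1}[v_iu_i^\top]=\Sigma V_{t-1}W,$$

$$\mathbb E_{t-1}[u_iu_i^\top]\preceq (V_{t-1}W)^\top V_{t-1}W+\frac1sW^\top W,\qquad \|u_i\|^2\le\Big\|\frac1s\sum_{l}w_{j_l}w_{j_l}^\top\Big\|.$$

Here $j_1,\dots,j_s$ are the indices drawn for point $i$.

*Proof.* Independence and the first identity follow from the definitions. We have $u_i=\frac1s\sum_lz(y_{t-1,j_l},y_{t,i})w_{j_l}$. Given $\mathcal F_{t-1}$ and $y_{t,i}$, this vector has mean $\bar u_i=\frac1m\sum_jz(y_{t-1,j},y_{t,i})w_j$ and covariance at most $W^\top W/s$. Lemma 3.2 gives

$$\mathbb E_{t-1}[v_i\bar u_i^\top]=\Sigma V_{t-1}W,\qquad \mathbb E_{t-1}[\bar u_i\bar u_i^\top]=(V_{t-1}W)^\top V_{t-1}W.\tag{5}$$

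This proves both moment claims. Finally, Cauchy–Schwarz and $|z|\le1$ give $\langle a,u_i\rangle^2\le\frac1s\sum_l\langle a,w_{j_l}\rangle^2$ for every $a$. ∎

**Lemma A.2 (Random start; cf. [9]).** Let $B$ be a fixed operator with domain $\mathbb R^m$, and let the rows of $O\in\mathbb R^{k\times m}$ be its top $k$ right singular vectors. Put $\chi=4m^2/\delta$. With probability at least $1-\delta/2$, we have $\|G\|\le\chi$ and $\|(OG)^{-1}\|\le\chi$. On this event, with $P$ the projection onto the range of $BG$,

$$\sigma_k(BG)\ge\sigma_k(B)/\chi,\qquad\|(I-P)B\|\le2\chi^2\sigma_{k+1}(B).$$

*Proof.* Markov's inequality gives $\Pr(\|G\|_F>\chi)\le mk/\chi^2\le\delta/4$.

The matrix $OG$ is standard Gaussian. Each row of its inverse has norm equal to the reciprocal of the distance from one column to the span of the others. That distance is distributed as $|N(0,1)|$. Hence $\Pr(\|(OG)^{-1}\|_F>\chi)\le k^{3/2}/\chi\le\delta/4$.

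The first conclusion follows from $\|BGa\|\ge\sigma_k(B)\|OGa\|$. For the second, put $R=I-G(OG)^{-1}O$. Since $(I-P)BG=0$ and $OR=0$,
$$(I-P)B=(I-P)BR=(I-P)B(I-O^\top O)R.$$
Now use $\|B(I-O^\top O)\|=\sigma_{k+1}(B)$ and $\|R\|\le2\chi^2$. ∎

## B Proof of the Main Theorem

In B.1 and B.2, fix an admissible $r$ and write $\lambda=\lambda_r$, $\sigma=\sigma_r$ and $\eta=15\sqrt{\ell/(m\lambda)}$. Admissibility gives $s\lambda\ge c_0\ell$ and $m\lambda\ge c_0\ell T$. For large $c_0$, it follows that

$$r\le1/\lambda\le m,\qquad \max\{c_0,T+1\}\le m,\qquad\eta\sqrt{T+1}\le1/36.\tag{6}$$

### B.1 Sampling error: proof of Lemma 4.5

**Construction.** Put $U_0=(V_0^\parallel)^\top D^{-1}$ and $H_{-1}=0$. For $t\ge0$, define recursively

$$W_t=U_t(V_t^\parallel U_t)^{-1},\qquad H_t=V_t^\perp W_t,\qquad U_{t+1}=S_{t+1}W_t .$$

Thus $V_tW_t=\binom{I}{H_t}$. The inverses exist on the events $\mathcal G_t$ defined below.

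By Lemma A.1, or Lemma 3.2 when $t=0$, we have $\mathbb E_{t-1}[V_tU_t]=\binom{D}{D_\perp H_{t-1}}$. Define the scaled noise

$$N_t=\Gamma^{-1}\big(V_tU_t-\mathbb E_{t-1}[V_tU_t]\big),\qquad\Gamma=\operatorname{diag}(D,\sigma I).$$

Then $V_t^\parallel U_t=D(I+N_t^\parallel)$. Set $X_t=H_tD/\sigma$, $\bar X_t=D_\perp X_{t-1}D^{-1}$ and $J_t=(-\bar X_t,\ I)$. Substitution gives

$$W_t=U_t(I+N_t^\parallel)^{-1}D^{-1},\tag{7}$$

$$X_t=(\bar X_t+N_t^\perp)(I+N_t^\parallel)^{-1}=\bar X_t+J_tN_t(I+N_t^\parallel)^{-1}.\tag{8}$$

Also set $Y_0=I$ and $Y_t=Y_{t-1}(I+N_t^\parallel)^{-1}\sigma D^{-1}$. By (7) and induction,

$$S_t\cdots S_1W_0Y_t=\sigma^tW_t.\tag{9}$$

Let $\mathcal G_{-1}$ be the sure event. Let $\mathcal G_t$ be the event that $\mathcal G_{t-1}$ holds and

$$\|N_t\|\le2\eta,\quad\|X_t\|\le1,\quad\|Y_t\|\le2,\quad\|W_t\|^2\le\frac{12}\lambda,\quad \max_i m\|W_t(i,:)\|^2\le\frac{48}{\lambda^2}.$$

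On $\mathcal G_t$ we have $\|H_t\|\le1$, $\|\bar X_{t+1}\|\le1$ and $\|J_{t+1}\|\le2$. We will show that $\mathcal G_T$ is likely.

**Step 1: the new coefficients are bounded.** Condition on $\mathcal F_{t-1}$ and suppose $\mathcal G_{t-1}$ holds. Let $u_i^\top$ be the rows of $\sqrt m\,U_t$. For $t\ge1$, Lemma A.1 gives

$$\mathbb E_{t-1}[u_iu_i^\top]\preceq\Big(2+\frac{12}{s\lambda}\Big)I\preceq3I,\qquad\|u_i\|\le\frac7\lambda .$$

Apply Lemma E.1(b) to the $s$ sampled rows of $\sqrt m\,W_{t-1}$, with $\alpha=12/\lambda$ and $\kappa=4/\lambda$. With the last inequality of Lemma A.1, this gives

$$\Pr\big(\|u_i\|^2>24/\lambda\mid\mathcal F_{t-1}\big)\le8me^{-\ell}.$$

For $t=0$, all three bounds are immediate from $u_i=D^{-1}v(y_{0,i})^\parallel$.

Let $\tilde u_i=u_i\mathbf 1\{\|u_i\|^2\le24/\lambda\}$. Apply Lemma E.1(b) to these $m$ vectors, with $\alpha=3$ and $\kappa=8/\lambda$. We find that, except with conditional probability $cm^2e^{-\ell}$,

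$$u_i=\tilde u_i\ \text{ for all }i,\qquad\|U_t\|^2\le6.\tag{10}$$

**Step 2: weighted sums of the noise.** The vectors $\tilde v_i=\Gamma^{-1}v(y_{t,i})$ satisfy $\|\tilde v_i\|^2\le1/\lambda$ and $\mathbb E[\tilde v_i\tilde v_i^\top]\preceq I$. On $\mathcal G_{t-1}$, put

$$\zeta_{t,i}=\frac1m\big(\tilde v_i\tilde u_i^\top-\mathbb E_{t-1}[\tilde v_i\tilde u_i^\top]\big),$$

and put $\zeta_{t,i}=0$ elsewhere. In lexicographic order these are martingale differences, and

$$\|\zeta_{t,i}\|\le\frac{10}{m\lambda},\qquad\|\mathbb E_{t-1}[\zeta_{t,i}^\top\zeta_{t,i}]\|\le\frac3{m^2\lambda},\qquad\|\mathbb E_{t-1}[\zeta_{t,i}\zeta_{t,i}^\top]\|\le\frac{24}{m^2\lambda}.$$

Let $\tilde N_t=\sum_i\zeta_{t,i}$. Suppose $\Lambda_p$ and $R_p$ are $\mathcal F_{p-1}$-measurable, $R_p$ is $r\times r$, and $\|\Lambda_p\|\|R_p\|\le a_p$ on $\mathcal G_{p-1}$ for deterministic numbers $a_p$. Take both multipliers to be zero off $\mathcal G_{p-1}$. Lemma E.1(a), with $b=25\sum_pa_p^2/(m\lambda)$ and $d=r$, gives

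$$\Big\|\sum_p\Lambda_p\tilde N_pR_p\Big\|\le\eta\Big(\sum_pa_p^2\Big)^{1/2}\tag{11}$$

except with probability $2me^{-\ell}$. The increment condition of that lemma holds because $m\lambda\ge4\ell$.

When $\mathcal G_{t-1}$ and (10) hold, $N_t-\tilde N_t=-\mathbb E_{t-1}[\tilde v_1(u_1-\tilde u_1)^\top]$. Therefore

$$\|N_t-\tilde N_t\|\le7\lambda^{-3/2}\cdot8me^{-\ell}\le\eta^2.\tag{12}$$

We use (11) at most three times per round and twice at the end, with multipliers specified below. Exclude the failure of any of these applications. For each $t$, also exclude the event that $\mathcal G_{t-1}$ holds and (10) fails. The total excluded probability is at most $cm^3e^{-\ell}\le\delta/20$.

**Step 3: induction.** Suppose $\mathcal G_{t-1}$ holds. By (11) with a single term, and by (12), $\|N_t\|\le2\eta$. Hence $\|(I+N_t^\parallel)^{-1}\|^2\le2$. Equations (7) and (10) now give both required bounds on $W_t$.

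For $p\le t$, equations (8) and (12) give $X_p=\bar X_p+J_p\tilde N_p+\Xi_p$, where

$$\Xi_p=J_p(N_p-\tilde N_p)-J_pN_pN_p^\parallel(I+N_p^\parallel)^{-1},\qquad\|\Xi_p\|\le18\eta^2 .$$

Unrolling the recursion gives

$$X_t=\sum_{p=0}^tD_\perp^{\,t-p}\big(J_p\tilde N_p+\Xi_p\big)D^{-(t-p)}.\tag{13}$$

Since $\|D_\perp\|\|D^{-1}\|\le1$, equations (11) and (6) yield
$$\|X_t\|\le2\eta\sqrt{T+1}+18\eta^2(T+1)\le1.$$

Similarly, the identity $(I+E)^{-1}=I-E+E^2(I+E)^{-1}$ gives

$$Y_t=(\sigma D^{-1})^t+\sum_{p=1}^t\big(-Y_{p-1}\tilde N_p^\parallel+\Xi_p'\big)(\sigma D^{-1})^{t-p+1},\qquad\|\Xi'_p\|\le18\eta^2 .$$

By (11), $\|Y_t\|\le1+2\eta\sqrt T+18\eta^2T\le2$. Thus $\mathcal G_t$ holds, and by induction so does $\mathcal G_T$.

**Step 4: conclusion.** Take $H=H_T$ and $M=\sigma^{-T}W_0Y_T$. Then (2) follows from (9) and the bounds in $\mathcal G_T$.

Since $H=\sigma X_TD^{-1}$, the two norms in (3) are at most

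$$\sigma\|X_T(I-\lambda_{r+1}D^{-2})^{1/2}\|\qquad\text{and}\qquad\sigma\|(I-D_\perp^2/\lambda)^{1/2}X_T\|.$$

Insert (13) and consider the term with $T-p=q$. In either expression, the product of the norms of the left and right diagonal factors is at most

$$\max_{0\le x\le1}\sqrt{x^q(1-x)}\le(q+1)^{-1/2}.$$

By (11) and (6), both expressions are therefore at most

$$\sigma\Big(2\eta\sqrt{1+\log(T+1)}+36\eta^2\sqrt{T+1}\Big)\le3\sigma\eta\sqrt\ell=\frac{45\ell}{\sqrt m}.$$

This proves (3). ∎

### B.2 Iteration error: proof of Lemma 4.6

On $\mathcal G_t$, define

$$Q_t=(I-W_tV_t^\parallel)S_t\cdots S_1,\qquad F_t=V_t^\perp Q_t .$$

Then $V_t^\parallel Q_t=0$ and $F_T=B^\perp-HB^\parallel$. The map $I-W_tV_t^\parallel$ annihilates the range of $W_t$, which is also the range of $S_tW_{t-1}$. Hence $Q_t=(I-W_tV_t^\parallel)S_tQ_{t-1}$ for $t\ge1$.

Work on $\mathcal G_{t-1}$, and put

$$\xi=V_tS_tQ_{t-1}-\Sigma V_{t-1}Q_{t-1},\qquad q=\|F_{t-1}\|_F^2+\frac1s\|Q_{t-1}\|_F^2 .$$

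Lemma A.1 gives

$$\mathbb E_{t-1}\xi=0,\qquad\mathbb E_{t-1}\|\xi\|_F^2\le q/m,\qquad\mathbb E_{t-1}\|S_tQ_{t-1}\|_F^2\le q .$$

On $\mathcal G_t$ we have

$$Q_t=S_tQ_{t-1}-W_t\xi^\parallel,\qquad F_t=D_\perp F_{t-1}+\xi^\perp-H_t\xi^\parallel .$$

The first identity yields

$$\mathbb E_{t-1}\big[\mathbf 1_{\mathcal G_t}\|Q_t\|_F^2\big]\le2q+\frac{24q}{m\lambda}\le3q.\tag{14}$$

In the second identity, $H_t$ is correlated with $\xi$. We compare it with the $\mathcal F_{t-1}$-measurable operator $\bar H_t=\sigma\bar X_tD^{-1}$. We have $\|\bar H_t\|\le1$, and (8) gives $\|H_t-\bar H_t\|\le8\eta$ on $\mathcal G_t$.

Let $F'=D_\perp F_{t-1}+\xi^\perp-\bar H_t\xi^\parallel$, which is defined on all of $\mathcal G_{t-1}$. Since $\xi$ is centered,

$$\mathbb E_{t-1}\|F'\|_F^2\le\lambda_{r+1}\|F_{t-1}\|_F^2+\frac{2q}m\le2\lambda q .$$

Also $\mathbb E_{t-1}[\mathbf 1_{\mathcal G_t}\|F_t-F'\|_F^2]\le64\eta^2q/m$. Expand $\|F'+(F_t-F')\|_F^2$. By Cauchy–Schwarz, the cross term contributes at most $2q\sqrt{128\lambda\eta^2/m}\le340\sqrt\ell\,q/m$. With $\beta=350\sqrt\ell/m$, we obtain

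$$\mathbb E_{t-1}\big[\mathbf 1_{\mathcal G_t}\|F_t\|_F^2\big]\le\lambda_{r+1}\|F_{t-1}\|_F^2+\beta q.\tag{15}$$

Let $\Psi_t=\|F_t\|_F^2+\beta\|Q_t\|_F^2$ on $\mathcal G_t$, and $\Psi_t=0$ elsewhere. The definition of $\nu$ gives $4/s\le\nu$ and $4\beta\le\nu/T$. Combining (14) and (15),

$$\mathbb E_{t-1}\Psi_t\le\max\{\lambda_{r+1}+4\beta,\ 4/s\}\,\Psi_{t-1}\le(1+1/T)\,\bar\lambda_{r+1}\Psi_{t-1}.$$

On $\mathcal G_0$ we have $\|Q_0\|\le1+\sqrt{12m}$, and $\beta\le1$. Thus $\Psi_0\le cm^2$ and $\mathbb E\Psi_T\le cm^2\bar\lambda_{r+1}^{\,T}$.

Now apply Markov's inequality, using $\beta\ge1/m$. Outside a further event of probability $\delta/20$,

$$\|F_T\|^2\le\|Q_T\|^2\le cm^3\delta^{-1}\bar\lambda_{r+1}^{\,T}.\tag{16}$$

This proves (4). ∎

### B.3 Proof of Theorem 4.1

For an admissible $r$, equations (2) and (4) imply

$$\sigma_r(B)^2\ge\frac{\lambda_r^T}{48m},\qquad\sigma_{r+1}(B)^2\le cm^3\delta^{-1}\bar\lambda_{r+1}^{\,T}.\tag{17}$$

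The first bound holds because $\sigma_r(BM)\ge1$. The second holds because $\binom IHB^\parallel$ has rank at most $r$.

We apply Lemma 4.6 at no more than three deterministic indices, and Lemma A.2 conditionally on $B$. The total failure probability is below $\delta$. Put $\gamma=\ell/T\le1$. For large $c_0$, we have $cm^{12}\delta^{-5}e^{-\ell}\le m^{-2}$ whenever an admissible index exists.

**The case $\lambda_k\ge3\nu$.** Define

$$r_-=\#\{i:\lambda_i\ge e^\gamma\bar\lambda_{k+1}\},\qquad r_+=\#\{i:\lambda_i>e^{-\gamma}\lambda_k\}.$$

Then $r_-\le k\le r_+$. The indices $k$ and $r_+$ are admissible, and so is $r_-$ unless it is zero. Also $\bar\lambda_{r_++1}\le e^{-\gamma}\lambda_k$, because $\nu\le\lambda_k/3$.

First take $r=r_-$, assuming $r_-\ge1$. By (2), Lemma A.2, and (17) at index $k$,

$$\Big\|(I-P)\binom IH\Big\|^2\le\|(I-P)B\|^2\|M\|^2\le cm^{12}\delta^{-5}\Big(\frac{\bar\lambda_{k+1}}{\lambda_{r_-}}\Big)^T\le m^{-2}.\tag{18}$$

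Write $\binom I0=\binom IH-\binom0H$ and use the first bound in (3). The operator below has at most $k$ columns, so

$$\sum_{i\le r_-}(\lambda_i-\lambda_{r_-+1})(1-p_i)=\Big\|(I-P)\binom I0(D^2-\lambda_{r_-+1}I)^{1/2}\Big\|_F^2\le\frac{ck\ell^2}m.\tag{19}$$

This bound is trivial when $r_-=0$.

Next, Lemma A.2 and (17) give $\sigma_k(BG)^2\ge\lambda_k^T/(48m\chi^2)>0$. So $P$ has rank $k$. Its range has the orthonormal basis $\Theta=BG\Phi^{-1/2}$, where $\Phi=(BG)^\top BG$. Now take $r=r_+$. By (4),

$$\|\Theta^\perp-H\Theta^\parallel\|^2\le\frac{\|B^\perp-HB^\parallel\|^2\|G\|^2}{\sigma_k(BG)^2}\le cm^{12}\delta^{-5}\Big(\frac{\bar\lambda_{r_++1}}{\lambda_k}\Big)^T\le m^{-2}.\tag{20}$$

The second bound in (3), together with $\|\Theta^\parallel\|\le1$, yields

$$\sum_{i>r_+}(\lambda_{r_+}-\lambda_i)p_i=\|(\lambda_{r_+}I-D_\perp^2)^{1/2}\Theta^\perp\|_F^2\le\frac{ck\ell^2}m.\tag{21}$$

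Substituting (19) and (21) into (1) gives

$$\mathcal E(\hat P)\le\frac{ck\ell^2}m+k(\lambda_{r_-+1}-\lambda_k)_++k(\lambda_k-\lambda_{r_+}).$$

Since $\lambda_{r_-+1}\le e^\gamma\lambda_k$ and $\lambda_{r_+}\ge e^{-\gamma}\lambda_k$, the last two terms sum to at most $3k\gamma\lambda_k$. This proves (a).

If $\mathrm{gap}\ge\gamma\lambda_k$, then $\bar\lambda_{k+1}\le e^{-\gamma}\lambda_k$. Hence $r_-=r_+=k$ and both terms vanish. This proves (b).

**The case $\lambda_k<3\nu$.** Now put $r_-=\#\{i:\lambda_i\ge9\nu\}$ and $r_0=\#\{i:\lambda_i\ge3\nu\}$, so that $r_-\le r_0<k$. If $r_-\ge1$, both indices are admissible, and (17) gives

$$\sigma_{k+1}(B)^2\le\sigma_{r_0+1}(B)^2\le cm^3\delta^{-1}(3\nu)^T.$$

Thus (18) holds with the power of the eigenvalue ratio replaced by $3^{-T}\le e^{-\ell}$, and (19) follows as before. Whether or not $r_-=0$, we conclude that

$$\mathcal E(\hat P)\le\sum_{i\le k}\lambda_i(1-p_i)\le\frac{ck\ell^2}m+k\lambda_{r_-+1}\le\frac{ck\ell^2}m+9k\nu .$$

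This proves (c). ∎

## C Parameter Selection and Normalization

### C.1 Proof of Corollary 4.2

Choose an absolute constant $c_1$ that is large compared with $c_0$, and then $c_2$ large compared with $c_1$. Put

$$\ell=c_2\log\frac k{\epsilon\delta},\qquad m=\lceil c_1k\ell^2/\epsilon\rceil .$$

Then $\ell\ge c_0\log(2m/\delta)$. Note also that $\Delta\le1/k$.

**The pilot.** Draw $m_0=\lceil36\ell/\Delta\rceil$ samples and $m_0$ features, so that $k\le m_0\le m$. Define

$$Z=\frac1{m_0}[z(x_i,\omega_j)]_{i,j},\qquad V=m_0^{-1/2}[v(x_1),\dots,v(x_{m_0})],\qquad\theta=\sigma_k(Z)^2.$$

Apply Lemma E.1(b) to the vectors $(\Sigma^2+\Delta I)^{-1/2}v(x_i)$, with $\alpha=1$ and $\kappa=1/\Delta$. It gives

$$\tfrac12(\Sigma^2+\Delta I)\preceq VV^\top+\Delta I\preceq\tfrac32(\Sigma^2+\Delta I).$$

Given the samples, the columns of $\sqrt{m_0}\,Z$ are i.i.d., have norm at most one, and have second moment $V^\top V$. The same argument therefore compares $ZZ^\top+\Delta I$ with $V^\top V+\Delta I$. By the min–max principle, except with probability $4e^{-\ell}/\Delta\le\delta/4$,

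$$\tfrac14(\lambda_k+\Delta)\le\theta+\Delta\le\tfrac94(\lambda_k+\Delta).$$

We estimate $\theta$ without storing $Z$. Compute $(Z^\top Z)^qG'$, where $q=\lceil\ell\rceil$ and $G'$ is a standard Gaussian $m_0\times k$ matrix, re-evaluating entries of $Z$ as needed. Let $\hat\theta$ be the minimum of $\|Za\|^2$ over unit vectors $a$ in the range of this matrix. Set $\hat\theta=0$ if the rank is below $k$. Always $\hat\theta\le\theta$.

Suppose $\theta>0$. Apply Lemma A.2 to $Z$ with $\delta/2$ in place of $\delta$, so that $\chi=8m_0^2/\delta$. For a unit vector $b$, the vector $(Z^\top Z)^qG'b$ has norm at least $\theta^q/\chi$. Its component on eigenvalues of $Z^\top Z$ below $\theta/2$ has norm at most $(\theta/2)^q\chi$. Since $4^{-q}\chi^4\le\frac12$, we get $\hat\theta\ge\theta/4$.

Hence, with probability at least $1-\delta/2$, the number $\hat\lambda=16(\hat\theta+\Delta)$ satisfies

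$$\lambda_k+\Delta\le\hat\lambda\le36(\lambda_k+\Delta).$$

The pilot makes $O(\ell^3/\Delta^2)$ evaluations. Since $1/\Delta\le k/\epsilon$, it fits within the stated budgets.

**The main run.** Run Algorithm 1 on fresh data with

$$T=2\lceil3\ell\hat\lambda/\Delta\rceil,\qquad s=\lceil c_1\ell/\hat\lambda\rceil .$$

Then $\ell\le T\le8\ell\hat\lambda/\Delta$ and $m\ge c_1\ell^2/\Delta$. It follows that

$$\nu\le\frac{9c_0\hat\lambda}{c_1}\le\frac{\lambda_k+\Delta}{40},\qquad\frac{\lambda_k\ell}T\le\frac\Delta6,\qquad\frac{ck\ell^2}m\le\frac\epsilon2 .$$

Apply Theorem 4.1 with failure probability $\delta/2$. There are three cases.

- If $\lambda_k\ge3\nu$ and $\Delta=\epsilon/k$, part (a) gives $\mathcal E\le\epsilon$.
- If $\lambda_k\ge3\nu$ and $\Delta=g$, part (b) gives $\mathcal E\le\epsilon/2$.
- If $\lambda_k<3\nu$, then $g\le\lambda_k<\Delta$. Hence $\Delta=\epsilon/k$ and $9k\nu\le\epsilon/2$, so part (c) gives $\mathcal E\le\epsilon$.

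The run reads $m(T/2+1)$ samples, makes $mTs$ evaluations and stores two layers. The stated costs follow from $\hat\lambda\asymp\lambda_k+\Delta\le2/k$. ∎

### C.2 Proof of Proposition 4.4

Draw one more layer of features. Form two update matrices $S$ and $S'$ from these same features, with independent indices. Let $\hat\Phi$ be the symmetric part of $(SA_T)^\top S'A_T$.

Condition on the main run, on the event used in B.3, and take $r=r_+$. Then $\lambda_r\ge\lambda_k/3$. The matrix $\bar A=A_T\Phi^{-1/2}$ satisfies $V_T\bar A=\Theta$ and

$$\bar A=W_T\Theta^\parallel+Q_TG\Phi^{-1/2}.$$

By (16), the calculation in (20) bounds the last term by $1/m$ in norm. Thus $\|\bar A\|^2\le c/\lambda_k$, and the rows of $\sqrt m\,\bar A$ have squared norm at most $c/\lambda_k^2$.

Let $u_i^\top$ and $u_i'^\top$ be the rows of $\sqrt m\,S\bar A$ and $\sqrt m\,S'\bar A$. Then $\Phi^{-1/2}\hat\Phi\,\Phi^{-1/2}$ is the symmetric part of $\frac1m\sum_iu_iu_i'^\top$. Given the $i$th new feature, $u_i$ and $u_i'$ are independent with the same mean. So (5) gives $\mathbb E[u_iu_i'^\top]=\Theta^\top\Theta=I$.

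As in Step 1 of B.1, both vectors have second moment at most $3I$ and norm at most $c/\lambda_k$. Their squared norms are at most $c/\lambda_k$, except with probability $cme^{-\ell}$. Truncate both vectors at this last level. The truncation changes the sum with probability at most $cm^2e^{-\ell}$, and changes its mean by at most $cm^3e^{-\ell}\le1/m$.

After truncation and centering, each summand $\frac1mu_iu_i'^\top$ has norm at most $c/(m\lambda_k)$. Both of its second moments have norm at most $c/(m^2\lambda_k)$. Lemma E.1(a), with $b=c/(m\lambda_k)$ and $d=k$, gives the claim. The additional failure probability is at most $cm^2e^{-\ell}\le\delta$. ∎

## D Lower Bounds

We prove Proposition 4.3. In (a) and (c), $\mathcal X$ is a finite-dimensional unit $\ell_1$ ball, $\omega$ is a uniform sign vector, and $z(x,\omega)=\langle x,\omega\rangle$. Then $|z|\le1$ and $K$ is the linear kernel.

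**(a)** We use Assouad's method. Put

$$w=256k\Delta,\qquad h=\sqrt{256w\epsilon},\qquad a=\sqrt{w^2-h^2}.$$

The hypotheses give $h\le w\le\frac12$. Split $\mathbb R^{2k}$ into $k$ coordinate planes. For $\varsigma\in\{\pm1\}^k$, define $\rho_\varsigma$ as follows. Choose a uniform plane $b$, with basis $e,e'$. Output $e/\sqrt2$, $e'/\sqrt2$, $(e+e')/2$ or $(e-e')/2$, with respective probabilities

$$\frac{1+a}4,\qquad\frac{1-a}4,\qquad\frac{1+\varsigma_bh}4,\qquad\frac{1-\varsigma_bh}4 .$$

The covariance is block diagonal, with blocks

$$\frac1{4k}I+\frac1{8k}\begin{pmatrix}a&\varsigma_bh\\ \varsigma_bh&-a\end{pmatrix}.$$

It has two eigenvalues, each of multiplicity $k$, and $\mathrm{gap}=w/(4k)=64\Delta$. Let $P_\varsigma$ be the top eigenprojection. We may assume that the output has rank $k$, in which case $\mathcal E(\hat P)=\frac{\mathrm{gap}}2\|\hat P-P_\varsigma\|_F^2$.

The off-diagonal entry of $P_\varsigma$ in block $b$ is $\varsigma_bh/(2w)$. Estimate $\varsigma_b$ by the sign of the corresponding entry of $\hat P$. If $N$ signs are wrong, then

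$$\mathcal E(\hat P)\ge\frac w{8k}\cdot\frac{h^2}{2w^2}\,N=\frac{16\epsilon N}k .$$

Flipping one sign changes the law of $n$ samples by a Kullback–Leibler divergence of

$$\frac{nh}{2k}\log\frac{1+h}{1-h}\le\frac{2nh^2}k=2^{17}n\epsilon\Delta\le\frac12 .$$

By Pinsker's inequality, the total variation distance is at most $\frac12$. For uniform $\varsigma$, each sign is therefore wrong with probability at least $\frac14$. Thus $\mathbb EN\ge k/4$. Since $N\le k$, we get $\Pr(N\ge k/8)\ge\frac17$. The same bound holds for some fixed $\varsigma$.

**(b)** Exchange samples and features in (a). That is, let $\rho$ be uniform on $\{\pm1\}^{2k}$ and let $\pi=\rho_\varsigma$. The linear functions form an isometric copy of $\mathbb R^{2k}$ in $L^2(\rho)$. On it, $\mathrm L=\mathbb E[\omega\omega^\top]$ and $\mathrm L_m=\frac1m\sum_i\omega_i\omega_i^\top$. So $P_m$ is an estimator for the problem in (a) based on $m$ draws, and that bound applies.

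**(c)** We adapt the column-selection example of [6]. Let $N=2(m+k)$. Let $\rho$ be uniform on the points $x_{b,i}=(e_b+e_{b,i})/2$ for $b\le k$ and $i\le N$, where all the coordinate vectors are distinct.

Different blocks $b$ are orthogonal, and each has Gram matrix $\frac14(I+\mathbf 1\mathbf 1^\top)$. Hence

$$\lambda_1=\dots=\lambda_k=\frac{N+1}{4kN},\qquad\lambda_{k+1}=\frac1{4kN},\qquad\mathrm{gap}=\frac1{4k}.$$

The top unit eigenvectors are $\phi_b\propto\sum_ix_{b,i}$, and $\langle x_{b,i},\phi_b\rangle^2=\frac14(1+1/N)$.

Suppose $m_b$ distinct points are used from block $b$, with $\sum_bm_b\le m$. Inverting their Gram matrix shows that the projection of $\phi_b$ onto their span has squared norm $(1+1/N)\,m_b/(m_b+1)$. Therefore

$$\mathcal E(\hat P)\ge\mathrm{gap}\sum_b\big(1-\|\hat P\phi_b\|^2\big)\ge\frac1{4k}\sum_b\Big(\frac1{m_b+1}-\frac1N\Big)\ge\frac k{4(m+k)}-\frac1{4N}\ge\frac k{8(m+k)}.$$

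This completes the proof. ∎

## E Auxiliary Results

The following is a dimension-free matrix Freedman inequality in the style of Minsker [13]. We include a proof of the exact form used above.

**Lemma E.1.** Let $\ell\ge1$.

(a) Let $\zeta_1,\dots,\zeta_N$ be martingale differences whose values are Hilbert–Schmidt operators between separable Hilbert spaces. Write $\mathbb E_{i-1}$ for conditioning on the past. Suppose that, almost surely, $\|\zeta_i\|\le\sqrt{b/\ell}$ for all $i$ and

$$\Big\|\sum_i\mathbb E_{i-1}[\zeta_i^\top\zeta_i]\Big\|\le b,\qquad\Big\|\sum_i\mathbb E_{i-1}[\zeta_i\zeta_i^\top]\Big\|\le b,\qquad\sum_i\mathbb E_{i-1}\|\zeta_i\|_F^2\le db .$$

Then $\Pr\big(\|\sum_i\zeta_i\|>3\sqrt{b\ell}\big)\le2de^{-\ell}$. If the domain is $\mathbb R^r$, the last hypothesis holds automatically with $d=r$.

(b) Let $w_1,\dots,w_N$ be i.i.d. vectors with $\mathbb E[ww^\top]\preceq\alpha I$ and $\|w\|^2\le\kappa\alpha$. If $N\ge36\kappa\ell$, then

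$$\Big\|\frac1N\sum_iw_iw_i^\top-\mathbb E[ww^\top]\Big\|\le\frac\alpha2$$

except with probability $2\kappa e^{-\ell}$.

*Proof.* (a) Compressing to finitely many coordinates preserves the hypotheses, and the norms of the compressed sums increase to the full norm. So we may work in finite dimension. Put $\theta=\sqrt{\ell/b}$ and

$$M_i=\theta\begin{pmatrix}0&\zeta_i\\ \zeta_i^\top&0\end{pmatrix},\qquad\mathcal V=\sum_i\mathbb E_{i-1}M_i^2 .$$

Then $\|M_i\|\le1$, $\|\mathcal V\|\le\ell$ and $\operatorname{tr}\mathcal V\le2d\ell$.

We use the following consequence of Lieb's concavity theorem [25]. For any finite adapted sequence of bounded symmetric matrices,

$$\mathbb E\operatorname{tr}\exp\Big(\sum_iM_i-\sum_i\log\mathbb E_{i-1}e^{M_i}\Big)\le\operatorname{tr}I .$$

Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\log\mathbb E_{i-1}e^{M_i}\preceq\mathbb E_{i-1}M_i^2$. By monotonicity of the trace exponential, $\Xi=\sum_iM_i-\mathcal V$ satisfies $\mathbb E\operatorname{tr}e^\Xi\le\operatorname{tr}I$.

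Let $\phi(x)=e^x-1-x$, which is nonnegative. Then

$$\mathbb E\operatorname{tr}\phi(\Xi)\le-\mathbb E\operatorname{tr}\Xi=\mathbb E\operatorname{tr}\mathcal V\le2d\ell .$$

If $\|\sum_i\zeta_i\|>3\sqrt{b\ell}$, then $\Xi$ has an eigenvalue above $2\ell$. In that case $\operatorname{tr}\phi(\Xi)\ge\phi(2\ell)\ge\ell e^\ell$. Markov's inequality gives the claim.

(b) Put $\zeta_i=(w_iw_i^\top-\mathbb E[ww^\top])/N$. Then

$$\|\zeta_i\|\le\frac{\kappa\alpha}N,\qquad\Big\|\sum_i\mathbb E\zeta_i^2\Big\|\le\frac{\kappa\alpha^2}N,\qquad\sum_i\mathbb E\|\zeta_i\|_F^2\le\frac{\kappa^2\alpha^2}N .$$

Apply (a) with $b=\alpha^2/(36\ell)$ and $d=\kappa$. ∎
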